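# Can Forests Learn Weak Signals?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When many covariates jointly explain little of an outcome, Ridge improves on the zero predictor and Lasso does not. Simulations have placed random forests on the side of Ridge. We show that this conclusion fails in large samples. With $n$ observations, $p$ isotropic Gaussian covariates, and a dense signal of strength $\tau$, Ridge gains $n\tau$ units of prediction error, where a unit is the average squared coefficient. Up to logarithms, no forest gains more than $\sqrt n$ units, whatever its splitting rule, depth, or number of trees, and this rate is attained. The best honest forest gains $(4+o(1))\log n$ units. Greedy CART forests gain at most a power of $\log n$ over a range of tunings. These last two kinds of forest are strictly worse than zero. In contrast, boosted stumps fitted to one covariate at a time recover at least $4/\pi^2$ of Ridge's gain.

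**Keywords:** Weak Signals, Random Forest, Boosting, Precise Error, Bayes Risk

## 1 Introduction

Many prediction problems in economics and finance involve numerous covariates and a low $R^2$. Shen and Xiu (2025, 2026) model them with $n$ observations, $p\gtrsim n$ covariates, and total signal strength $\tau\to0$. They prove that tuned Ridge improves on the zero predictor by an amount of order $n\tau^2/p$, whereas Lasso achieves no improvement of that order. Their evidence on trees comes from simulations, in which a random forest usually beats zero and gradient boosted regression trees (GBRT) usually do not. It is tempting to conclude that averaging trees acts like an $\ell_2$ penalty.

We ask how much of a weak signal an average of trees can capture when the trees are chosen in the best possible way. The answer is a vanishing share of what Ridge captures. Table 1 summarizes the results in the simplest case.

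**Table 1: Gain over the Zero Predictor, in Units of $\tau/p$**

| Predictor | Gain | Source |
|---|---|---|
| Optimal Ridge | $(1+o(1))\,n\tau$ | Shen and Xiu |
| Best forest of any kind | $\sqrt n$, up to logarithms | Theorem 1, Proposition 1 |
| Best honest forest | $(4+o(1))\log n$ | Theorem 2 |
| CART forest | at most $O(\log^9 n)$ | Theorem 3 |
| Boosted stumps | $(4/\pi^2+o(1))\,n\tau$ | Theorem 4 |

*Note:* The design is isotropic, sparsity is fixed, $p\asymp n$, and $\tau=n^{-\alpha}$ with $0<\alpha<1/2$. Gains exclude the cost of the intercept. The CART trees have depth $O(\log n)$, at least $n^{1/3}$ points per leaf, and at most $p/n^{1/3}$ candidate variables per split.

The mechanism is that a forest is subject to an $\ell_1$ constraint. The coefficients of its best linear approximation have $\ell_1$ norm $O_{\mathrm P}(\log n)$, while matching Ridge requires a norm of roughly $\tau\sqrt n$. Averaging more trees cannot relax the constraint. Summing them, as boosting does, can.

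This is compatible with the simulations of Shen and Xiu. With $n=500$ and $R^2=5\%$, we have $n\tau\approx26$ and $4\log n\approx25$. Their design thus lies near the point where even the honest ceiling only begins to bind. The gap opens as $n$ and $p$ grow.

Our paper relates to work on the limitations of trees. Tan et al. (2022) use rate-distortion theory to obtain lower bounds for a single honest tree on additive models. Klusowski (2021) and Mahler (2026) obtain lower bounds for forests with specific random splits that ignore the responses. Tan et al. (2024) show that greedy trees fail on certain sparse interactions. Mentch and Zhou (2020) argue that forests succeed on noisy data because randomization shrinks. We find that, with many weak signals, the shrinkage is unavoidably excessive.

The closest negative result is due to Nakayama (2026), for classification with independent covariates and fixed $n$. It rests on the fact that $B$ trees inspect at most $B(n-1)$ coordinates, so for $p\asymp n$ it is uninformative beyond a bounded number of trees. Our main bound does not depend on $B$, allows dependent rows and columns, and operates at the second-order scale $n\tau^2/p$.

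The proofs borrow two ideas. The first is the inequality of O'Donnell and Servedio (2007) for the linear Fourier coefficients of a Boolean decision tree; see also Blais et al. (2015). We extend it to correlated Gaussian inputs. The second is conditioning on all coefficients but one, which Shen and Xiu use to prove the first-order optimality of zero.

Section 2 states the results and Section 3 concludes. Appendix A contains the proofs, and Appendix B the technical lemmas.

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $t_+=\max(t,0)$, and $X_j$ for the $j$th column of $X$. The function $\Phi$ is the standard normal distribution function. Constants hidden in $\lesssim$ and $\asymp$ do not depend on $n$. In upper bounds over a class of predictors, they do not depend on the predictor.

## 2 Theoretical Results

### 2.1 Model Setup

We use the Gaussian version of the model of Shen and Xiu,
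$$y=X\beta+\varepsilon,$$
where $X\in\mathbb R^{n\times p}$, $\beta$, and $\varepsilon$ are independent.

**Assumption 1.** $X=\Sigma_1^{1/2}Z\Sigma_2^{1/2}$, where $Z$ has i.i.d. standard normal entries, and $\varepsilon\sim\mathcal N(0,\Sigma_\varepsilon)$. All eigenvalues of $\Sigma_1,\Sigma_2,\Sigma_\varepsilon$ lie in a fixed interval $[c,C]\subset(0,\infty)$.

**Assumption 2.** $\beta_j=\sqrt{\tau/(pq)}\,\zeta_j$, where the $\zeta_j$ are i.i.d. with law $(1-q)\delta_0+qF$. The law $F$ is fixed and sub-exponential, with mean zero and variance one.

**Assumption 3.** $n\lesssim p$, $\log p\lesssim\log n$, $\tau\to0$, $n\tau\ge1$, and $n\tau(\log p)^4/(pq)\to0$.

Thus $\mathbb E\beta_j^2=\tau/p$, and the sparsity level $q$ may tend to zero. We say that *observations are independent* if $\Sigma_1=\Sigma_\varepsilon=\mathbb I$. The design is *isotropic* if also $\Sigma_2=\mathbb I$.

### 2.2 Predictors and Relative Prediction Error

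A predictor $\hat f$ may depend on $(X,y)$ and on independent randomization. Let $x\sim\mathcal N(0,\Sigma_2)$ be a new covariate vector, and let $f(x)=x^\top\beta$. A subscript $x$ denotes integration over $x$ alone. The prediction error and the relative prediction error are
$$L(\hat f)=\mathbb E_x(\hat f-f)^2,\qquad \Delta(\hat f)=\frac{p}{n\tau^2}\{L(\hat f)-L(0)\}.$$
With independent observations and standardized covariates, optimal Ridge has $\Delta\to-\theta_2$ in probability, where $\theta_2=\lim p^{-1}\operatorname{Tr}(\Sigma_2^2)$ (Shen and Xiu, 2025, Theorem 2, under their rate conditions).

Trees also estimate an intercept. To separate its cost, define the *gain*
$$\Gamma(\hat f)=2\operatorname{Cov}_x(\hat f,f)-\operatorname{Var}_x(\hat f),\qquad\text{so that}\qquad L(0)-L(\hat f)=\Gamma(\hat f)-(\mathbb E_x\hat f)^2.\tag{1}$$
An upper bound on $\Gamma$ applies even if an oracle corrects the intercept.

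A *tree partition* is obtained by repeatedly splitting a cell at a threshold on one coordinate. A *tree* is a function that is constant on the resulting leaves.

**Definition 1.** A *forest* is a finite or infinite convex combination of trees, each with at most $n$ leaves and with values in $[-\|y\|_\infty,\|y\|_\infty]$. The trees and their weights may depend on the data in any way.

The definition includes Breiman's (2001) algorithm with any depth, leaf size, resampling scheme, and number of candidate variables. It also allows all of these to be chosen by cross-validation.

### 2.3 Analysis of General Forests

Let $n_*=n(1+q^{-1}\tau\log p)$. Then $n_*\le2n$ if $q\ge\tau\log p$, and Assumption 3 gives $n_*\lesssim p$ in all cases.

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(i) Every forest satisfies*
$$\mathbb E\,\Gamma(\hat f)_+\lesssim\frac{\tau}{p}\sqrt{n_*}\,(\log p)^{3/2}.$$
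*Hence, if $n\tau/\{\sqrt{n_*}(\log p)^{3/2}\}\to\infty$, then $\mathbb E(-\Delta(\hat f))_+\to0$ uniformly over forests.*

*(ii) Let $\hat f(x)$ be any function of the leaves that $x$ reaches in $B$ data-dependent trees, each with at most $n$ leaves. Then*
$$\mathbb E\,\Gamma(\hat f)_+\lesssim\frac\tau p+\frac{B(\log p)^2}{p}\cdot\frac{n_*\tau^2}{p}.$$

Shen and Xiu (2025) assume $n\tau/p^{2/3}\to\infty$, which implies the condition in (i). Throughout that regime, forests therefore share Lasso's failure to achieve a negative limit for $\Delta$. Part (ii) covers boosting and stacking. For fixed $q$, any such method needs at least of order $p$ trees, up to logarithms.

The rate in (i) is sharp up to logarithms when $q\ge\tau\log p$.

**Proposition 1.** *Under Assumptions 1–3 and an isotropic design, there is a forest with*
$$\mathbb E\,\Gamma(\hat f)\gtrsim\frac\tau p\min(n\tau,\sqrt n).$$

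This forest uses leaf values that are deliberately large. We next consider forests whose leaves report sample means.

### 2.4 Analysis of Honest Forests

We use honesty in the sample-splitting sense of Athey and Imbens (2016). An *honest tree* draws a nonempty set $I\subset\{1,\dots,n\}$ independently of the data. Its partition has at most $n$ leaves and is any randomized function of the observations outside $I$. Each leaf predicts the mean response of the observations in $I$ that it contains. An empty leaf predicts the mean over all of $I$. An *honest forest* averages honest trees with weights that do not depend on the data.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and observations are independent.*

*(i) Uniformly over honest forests,*
$$\mathbb E\,\Gamma(\hat f)\le\big(4\|\Sigma_2\|+o(1)\big)\frac{\tau\log n}{p}.$$

*(ii) Suppose also that the design is isotropic, and let $\Gamma^*$ be the supremum of $\mathbb E\,\Gamma(\hat f)$ over honest forests. If $n\tau/\log n\to\infty$, then*
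$$\Gamma^*=(4+o(1))\frac{\tau\log n}{p}.$$
*If $n\tau\lesssim\log n$, then $\Gamma^*\gtrsim n\tau^2/p$.*

Honest forests thus retain a fixed share of Ridge's gain exactly when $n\tau=O(\log n)$. Beyond this point, the best honest forest on $n$ observations gains what Ridge gains on $4\tau^{-1}\log n$ observations.

The optimum is approached by very unbalanced splits that ignore the data. Learning the splits does not improve the constant.

### 2.5 Analysis of CART Forests

Breiman's algorithm uses the same responses to choose splits and to fill leaves. We consider its subsampled version, with deterministic tuning parameters $d\le n$, $\ell$, and $m$.

Each tree is grown on a subsample drawn without replacement. A node at depth less than $d$ with $N\ge2\ell$ points draws $m$ candidate variables at random. For a candidate $j$ and $\ell\le k\le N-\ell$, let $\bar y^-$ be the mean response of the $k$ points with the smallest $j$th coordinate, and let $\bar y^+$ be that of the others. The node maximizes $k(N-k)(\bar y^+-\bar y^-)^2$ over $(j,k)$, breaking ties by index. It cuts midway between the $k$th and $(k+1)$th points. Leaves predict their mean response.

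**Theorem 3.** *Under Assumptions 1–3 and an isotropic design, a CART forest with any subsample size and any number of trees satisfies*
$$\mathbb E\,\Gamma(\hat f)\lesssim\frac\tau p\,d^4(\log p)^5\left\{\frac1q+\sqrt{\frac n\ell}\Big(\frac1\ell+\frac mp\Big)\right\}.$$
*The term $1/\ell$ can be deleted if each cut is instead placed at the upper end of the gap with probability $k/N$, and at its lower end otherwise.*

The expression in braces is $O(1/q)$ when $\ell\ge n^{1/3}$ and $m\le p/n^{1/3}$. With randomized cuts, it is $O(1/q)$ for every leaf size when $m\le\sqrt p$. Gains this small do not pay for the intercept.

**Corollary 1.** *We have $\mathbb E\{L(\hat f)-L(0)\}\ge(1-o(1))/n$ in each of the following cases:*

*(a) $\hat f$ is as in Theorem 2(i), and its partitions do not change when a constant is added to all responses;*

*(b) $\hat f$ is as in Theorem 3, with $\ell\ge n^{1/3}$, $m\le p/n^{1/3}$, and $d^4(\log p)^5n\tau/(pq)\to0$.*

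### 2.6 Analysis of Boosted Stumps

Consider least-squares boosting (Friedman, 2001) with one covariate per tree. Start from $\bar y$. For $j=1,\dots,p$, fit the current residuals by their means on $\{x_j\le0\}$ and $\{x_j>0\}$, and add this stump with learning rate $\nu$. Denote the result by $\hat f_\nu$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, observations are independent, and $\Sigma_2$ has unit diagonal. Assume that $p\tau(\log p)^4/n\to0$, $n\tau/\sqrt p\to\infty$, and*
$$\frac1p\sum_{j,k}\Sigma_{2,jk}^2\to\theta_2,\qquad\frac1p\sum_{j,k}(\arcsin\Sigma_{2,jk})^2\to\vartheta.$$
*For fixed $\rho>0$ and $\nu=\pi\rho n\tau/(2p)$,*
$$\Delta(\hat f_\nu)\xrightarrow{\mathrm P}\rho^2\vartheta-2\rho\theta_2.$$

At $\rho=\theta_2/\vartheta$ the limit is $-\theta_2^2/\vartheta$. The efficiency relative to Ridge is therefore $\theta_2/\vartheta$. Since $|\arcsin t|\le\pi|t|/2$, it is at least $4/\pi^2$, with equality for an isotropic design. The stumps have total weight $\nu p\asymp n\tau$, whereas a forest must give its trees total weight one.

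## 3 Conclusion

Forests shrink too much to keep pace with Ridge when weak signals are numerous. No splitting rule removes this limitation, but a simple form of boosting does.

Two cases remain unresolved. We do not know whether the polylogarithmic bound extends to CART with small leaves and midpoint cuts, or with $m\asymp p$, although Theorem 1 covers both. We also do not determine the limit of fully greedy GBRT with very many trees.

## A Mathematical Proofs

Put $a=\sqrt{\tau/(pq)}$ and $\delta=a\sqrt n$, so that $\delta(\log p)^2\to0$.

A bound holds *with overwhelming probability* (w.o.p.) if, for every fixed $K$, its constants can be chosen so that it fails with probability $O(p^{-K})$. Sub-exponential tails give $\|\beta\|_\infty\lesssim a\log p=o(n^{-1/2})$ w.o.p. Bernstein's inequality for $\min(\beta_j^2,1/n)$ then gives $\|\beta\|^2\le1$ w.o.p. All entries of $X,\varepsilon,y,x$ are $O(\sqrt{\log p})$ w.o.p.

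Since $\tau\ge1/n$ and eventually $q\ge1/p$, our target bounds exceed a fixed negative power of $p$. The variables that we integrate have second moments bounded by a fixed power of $p$. By Cauchy–Schwarz, we may therefore discard exceptional events inside expectations.

Finally, define
$$\tilde\beta_j=\mathbb E(\beta_j\mid X,y,\beta_{-j}),\qquad V_j=\operatorname{Var}(\beta_j\mid X,y,\beta_{-j}).$$

### A.1 Proof of Theorem 1

Let $u=\mathbb E_x[x\hat f(x)]$ and $S^2=\operatorname{Var}_x\hat f$. Then $\Gamma=2u^\top\beta-S^2$ and $\|u\|\lesssim S$.

(i) Apply Lemma 1 and Cauchy–Schwarz to each tree, and average. For every $b\in\mathbb R^p$, this gives
$$|u^\top b|\le\|y\|_\infty\sqrt{2c^{-1}\log n}\;\|\Sigma_2b\|_\infty.\tag{A1}$$
By duality, (A1) is the constraint on $\|\Sigma_2^{-1}u\|_1$ described in the introduction. Set
$$e=\|y\|_\infty\frac\tau p\sqrt{n_*}\log p,\qquad v=\frac{u}{e+S\sqrt{\tau/p}}.$$
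Then $\|v\|^2\lesssim p/\tau$. By (A1) and Lemma 2, both $\mathbb E(v^\top\tilde\beta)^2$ and $\mathbb E\sum_jv_j^2V_j$ are bounded. Lemma 3 shows that $W=v^\top\beta$ satisfies $\mathbb EW^2\lesssim1$. Moreover,
$$\Gamma=2We+2WS\sqrt{\tau/p}-S^2\le2|W|e+W^2\tau/p.$$
The bound follows from Cauchy–Schwarz and $\mathbb E\|y\|_\infty^2\lesssim\log p$. The claim about $\Delta$ follows from (1).

(ii) Take $v=u/S$, with $v=0$ if $S=0$. Then $\Gamma\le(v^\top\beta)^2$ and $\|v\|\lesssim1$. The common refinement of the $B$ partitions is a tree partition with at most $n^B$ leaves. Hence Lemma 1 gives
$$(v^\top\tilde\beta)^2\le2c^{-1}B\log n\,\|\Sigma_2\tilde\beta\|_\infty^2.$$
Lemmas 2 and 3 finish the proof. ∎

### A.2 Proof of Proposition 1

For $0<\gamma\le1/2$, consider the forest
$$\hat f(x)=\frac{\min(\gamma,\|y\|_\infty)}p\sum_{j=1}^p\operatorname{sign}(X_j^\top y)\operatorname{sign}(x_j).$$
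It has $\operatorname{Var}_x\hat f\le\gamma^2/p$. Let $s^2=1+\|\beta\|^2$. Given $(\beta,y)$, the variable $X_j^\top y$ is normal with mean $\beta_j\|y\|^2/s^2$ and variance at most $\|y\|^2$. Therefore
$$\mathbb E[\beta_j\operatorname{sign}(X_j^\top y)\mid\beta,y]\ge|\beta_j|\{2\Phi(|\beta_j|\|y\|/s^2)-1\}.$$
W.o.p., $s^2\le2$, $\|y\|^2\ge n/4$, and $|\beta_j|\le n^{-1/2}$. On this event $\|y\|_\infty\ge\gamma$, and the right side is $\gtrsim\sqrt n\beta_j^2$. Thus, for some $c_1>0$,
$$\mathbb E\Gamma\ge(2c_1\gamma\sqrt n\,\tau-\gamma^2)/p.$$
Choose $\gamma=\min(1/2,c_1\sqrt n\,\tau)$. ∎

### A.3 Proof of Theorem 2

(i) Fix an honest tree $T$, and let $\mu(x)$ be the mean of $x$ on its leaf. Write $f_R=\mathbb E_x(f\mid R)$. Conditionally on $\beta$, $I$, and the partition, the expected value of leaf $R$ is
$$(1-\pi_R)f_R+\pi_Rf_{R^c},\qquad\pi_R=(1-\mathrm P_x(R))^{|I|}.\tag{A2}$$
Because $f$ is centered, $f_Rf_{R^c}\le0$. It follows that $\mathbb E\operatorname{Cov}_x(T,f)\le\mathbb E(\mu(x)^\top\beta)^2$.

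Apply Lemma 3 with $u=\mu(x)$, treating $x$ as part of the randomization. Together with Lemma 1, this yields
$$\{\mathbb E(\mu^\top\beta)^2\}^{1/2}\le\sqrt{2\log n}\left[\{c^{-1}\mathbb E\|\Sigma_2\tilde\beta\|_\infty^2\}^{1/2}+\{\|\Sigma_2\|\,\mathbb E\max_jV_j\}^{1/2}\right].$$
Since
$$\frac\tau pn_*\log p=q\delta^2\log p+\tau\delta^2(\log p)^2\to0,$$
Lemma 2 bounds the bracket by $(\|\Sigma_2\|^{1/2}+o(1))\sqrt{\tau/p}$. Average over trees and use $\Gamma\le2\operatorname{Cov}_x(\hat f,f)$.

(ii) *Construction.* Fix $k\ge2$; constants below may depend on $k$. A *comb* on $k-1$ variables examines them in order. It stops at the $i$th if that variable exceeds $\Phi^{-1}(1-1/(k-i+1))$. Its $k$ leaves each have probability $1/k$. The thresholds are nonnegative, so the quantity $J_k=\mathbb E_x\|\mu\|^2$ of a comb satisfies
$$J_k\ge\frac1k\sum_{i=2}^k\{\Phi^{-1}(1-1/i)\}^2=(2+o(1))\log k\qquad(k\to\infty).\tag{A3}$$

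Let $r$ be the largest integer with $M:=k^r\le n/(\log n)^3$. Draw an ordered list $S$ of $D=r(k-1)$ distinct variables uniformly at random. Cut it into $r$ blocks, and take the common refinement of the $r$ combs on these blocks. This tree has $M$ equally likely leaves and $\mathbb E_x\|\mu\|^2=rJ_k$. Use $I=\{1,\dots,n\}$, and let $\hat f$ be the average over $S$.

A given leaf has fewer than $n/(2M)$ observations with probability at most $\epsilon_n=\exp\{-(\log n)^3/8\}$. By (A2),
$$\mathbb E\operatorname{Cov}_x(\hat f,f)=(1+O(\epsilon_n))\,rJ_k\tau/p.\tag{A4}$$

*Variance.* Write $T(x)=w^\top y$ and $\alpha=w-\mathbf 1/n$. Let primes refer to an independent list $S'$. Since $\mathbb E(yy^\top\mid X)=\mathbb I+\tau XX^\top/p$,
$$\mathbb E\operatorname{Var}_x\hat f\le\mathbb E(\hat f(x)-\bar y)^2=\mathbb E\Big[\alpha^\top\alpha'+\frac\tau p\sum_j(\alpha^\top X_j)(\alpha'^\top X_j)\Big].\tag{A5}$$
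Condition on the lists, and let $o=|S\cap S'|$. Exchangeability of the rows gives $\mathbb E\alpha=\mathbb E\alpha'=0$. If $o=0$, then for each $j$ one of $\alpha,\alpha'$ is independent of the other and $X_j$ jointly. All terms in (A5) then have mean zero.

Suppose that $o\ge1$. For $j\notin S\cup S'$, the $j$th summand has mean $\mathbb E\alpha^\top\alpha'\le\mathbb Ew^\top w'$. Each remaining summand has mean at most $4\mathbb E\|X_j\|_\infty^2\lesssim\log n$.

At least $r-o$ combs of the second tree avoid $S$. A training point therefore shares both leaves with $x$ with probability at most $k^o/M^2$. Hence
$$\mathbb Ew^\top w'\le\frac{4M^2}{n^2}\cdot\frac{nk^o}{M^2}+2\epsilon_n\lesssim\frac{k^o}n.$$
Finally, $\mathrm P(o\ge i)\le(D^2/p)^i$ and $D\lesssim\log n$. Summing over $o\ge1$ gives
$$\mathbb E\operatorname{Var}_x\hat f\lesssim\frac{(\log n)^2}p\Big\{\frac1n+\frac{\tau(\log n)^2}p\Big\}\lesssim\frac{(\log n)^2}{np}.\tag{A6}$$

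*Conclusion.* If $n\tau/\log n\to\infty$, then (A6) is negligible relative to (A4). Use $r\sim\log n/\log k$, let $k\to\infty$ in (A3), and combine the result with (i).

If $n\tau\lesssim\log n$, take $k=2$ and the honest forest $\rho\hat f+(1-\rho)\bar y$, where $\rho$ is a small multiple of $n\tau/\log n$. By (A4) and (A6), its expected gain is $\gtrsim n\tau^2/p$. ∎

### A.4 Proof of Theorem 3

It suffices to bound $\mathbb E[T(x)\,x^\top\beta]$ for one tree. We may let all nodes at depth $t$ share one candidate set $\mathcal C_t$, since this preserves the joint law of $(\beta,x,T(x))$.

*Step 1: Decomposition along the path.* At step $t$ on the path of $x$, let $A_t$ be the set of training points in the node and let $N_t=|A_t|$. Let $j_t,k_t,c_t$ be the chosen variable, rank, and cut, and let $g_t=\bar y^+-\bar y^-$. Then $T(x)$ is the root mean plus $\sum_{t<d}\xi_t$, where
$$\xi_t=g_t\big(k_t/N_t-\mathbf 1\{x_{j_t}\le c_t\}\big).$$
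All terms indexed by steps after the end of the path are zero.

Let $b_t$ be the sum of $\beta_jx_j$ over the distinct variables in $\{j_0,\dots,j_t\}$, with $b_{-1}=0$. The variable $\xi_t\mathbf 1\{j\notin\{j_0,\dots,j_t\}\}$ does not depend on $x_j$. Therefore
$$\mathbb E[T(x)\,x^\top\beta]=\sum_{t<d}\mathbb E[\xi_tb_t].$$

Call step $t$ *fresh* if $j_t\notin\mathcal C_0\cup\dots\cup\mathcal C_{t-1}$, and *stale* otherwise. Define $e(k,N)=k/N-\mathbb E\Phi(c_{k,N})$, where $c_{k,N}$ is the cut in the $k$th gap of $N$ independent standard normals. Both terms lie in $[k/(N+1),(k+1)/(N+1)]$, so $|e(k,N)|\le1/N$. For the randomized cut, $\mathbb E\Phi(c_{k,N})=(k+k/N)/(N+1)=k/N$, and thus $e(k,N)=0$.

With $e_t=e(k_t,N_t)$, we have
$$\xi_tb_t=\sum_j\Psi_{jt}+R_t,$$
where
$$\Psi_{jt}=\mathbf 1\{j_t=j,\ t\text{ fresh}\}\,\{\beta_jx_j\xi_t+b_{t-1}(\xi_t-g_te_t)\},$$
$$R_t=\mathbf 1\{t\text{ fresh}\}\,g_te_tb_{t-1}+\mathbf 1\{t\text{ stale}\}\,\xi_tb_t.$$

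*Step 2: Exact cancellation for an uninformative column.* Fix $j$. Let $\mathrm Q$ be the law obtained by replacing $X_j$ with an independent standard normal vector, leaving $y$ and all other inputs unchanged. On $\{j\notin\mathcal C_0\cup\dots\cup\mathcal C_{t-1}\}$, neither $A_t$ nor $b_{t-1}$ depends on $(X_j,x_j)$. Moreover, $\Psi_{jt}$ depends on $X_j$ only through $W=(X_{ij})_{i\in A_t}$.

We claim that $\mathbb E_{\mathrm Q}\Psi_{jt}=0$. The best rank for a given variable is almost surely unique. Reflecting $(W,x_j)$ therefore preserves $\{j_t=j\}$ and $\xi_t$, while reversing $x_j$. For randomized cuts, we also reflect the choice of endpoint, which preserves its law. Hence the first term has mean zero.

For the second term, the event $\{j_t=j\}$ and the pair $(k_t,g_t)$ depend on $W$ only through its ranks. Under $\mathrm Q$, the ranks are independent of the order statistics. Integrating over the order statistics, the cut, and $x_j$ replaces $\xi_t$ by $g_te_t$. This proves the claim.

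*Step 3: Change of measure.* Condition on $\beta,y,X_{-j},x$, and the randomization. Let $r=(y-X_{-j}\beta_{-j})_{A_t}$. Under the true law,
$$W\sim\mathcal N\big(\beta_jr/(1+\beta_j^2),\ \mathbb I/(1+\beta_j^2)\big).$$
Its log likelihood ratio relative to $\mathrm Q$ is
$$\log\Lambda=\frac{N_t}2\log(1+\beta_j^2)+\beta_jr^\top W-\frac{\beta_j^2}2\|W\|^2-\frac{\beta_j^2\|r\|^2}{2(1+\beta_j^2)}.$$
Under either law, w.o.p., we have $\|r\|_\infty+\|W\|_\infty\lesssim\sqrt{\log p}$ and $|r^\top W|\lesssim\sqrt{N_t}\log p$. Thus $|\log\Lambda|\lesssim a\sqrt{N_t}(\log p)^2=o(1)$. Step 2 then gives
$$|\mathbb E\Psi_{jt}|\lesssim a(\log p)^2\,\mathbb E\big[\sqrt{N_t}\,|\Psi_{jt}|\big],$$
apart from exceptional events, which remain negligible after summing over $j$ and $t$. Also, w.o.p.,
$$\sum_j|\Psi_{jt}|\lesssim da(\log p)^{3/2}\big(|\xi_t|+|g_t|/N_t\big).$$

Let $n'$ be the subsample size. By Lemma 4, every split satisfies
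$$|g|\lesssim d\sqrt{\log p/\min(k,N-k)}.\tag{A7}$$
The same lemma bounds the probability of a child with $N'$ points by a constant times $d(\log p)N'/n'$. Summing over the nodes split at depth $t$, whose sizes total at most $n'$, we obtain
$$\mathbb E_x\big[\sqrt{N_t}\,|\xi_t|\big]\lesssim\frac{d\log p}{n'}\sum_{\text{nodes}}\sqrt N\,|g|\min(k,N-k)\lesssim d^2(\log p)^{3/2}.$$
The term $|g_t|/\sqrt{N_t}$ obeys the same bound. Consequently,
$$\sum_{t<d}\sum_j|\mathbb E\Psi_{jt}|\lesssim a^2d^4(\log p)^5.\tag{A8}$$

*Step 4: The remainder.* We can write $\sum_tR_t=u^\top\beta$, where $u$ depends only on $X,y,x$, and the randomization. Hence $\mathbb Eu^\top\beta=\mathbb Eu^\top\tilde\beta$. By (A7) and $|\xi_t|\le|g_t|$, w.o.p.,
$$\|u\|_1\lesssim\frac{d^2\log p}{\sqrt\ell}\sum_{t<d}\big(|e_t|+\mathbf 1\{t\text{ stale}\}\big).$$
Lemmas 2 and 5 now give
$$\Big|\mathbb E\sum_tR_t\Big|\lesssim\frac\tau p\,d^4(\log p)^{3/2}\sqrt{\frac n\ell}\Big(\frac1\ell+\frac mp\Big).$$
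The term $1/\ell$ comes only from $e_t$. Adding (A8) proves both statements. ∎

### A.5 Proof of Corollary 1

In both cases, adding a constant to the responses adds it to $\hat f$. Thus $\hat f=\bar\varepsilon+\hat f^0$, where $\hat f^0$ is fitted to $y-\bar\varepsilon\mathbf 1$. The function $\hat f^0$ is independent of $\bar\varepsilon\sim\mathcal N(0,1/n)$, so $\mathbb E(\mathbb E_x\hat f)^2\ge1/n$. Theorems 2 and 3 give $\mathbb E\Gamma\le o(1/n)$. Apply (1). ∎

### A.6 Proof of Theorem 4

Write $G=n\tau^2/p$, $h=\operatorname{sign}(x)$, and $H=\operatorname{sign}(X)$, with signs taken entrywise. Then
$$\kappa:=\mathbb E_x[hf]=\sqrt{2/\pi}\,\Sigma_2\beta,\qquad A:=\mathbb E_x[hh^\top]=\big((2/\pi)\arcsin\Sigma_{2,jk}\big)_{jk}.$$
The matrix $A$ is a convex combination of Hadamard powers of $\Sigma_2$. Schur's inequality therefore gives $\|A\|\le\|\Sigma_2\|$. The variance of $\|\Sigma_2\beta\|^2$ is $O(\tau^2/(pq))$, and $pq\to\infty$. Hence $\|\kappa\|^2=(2\theta_2/\pi+o_{\mathrm P}(1))\tau$.

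*Step 1: The score.* Given $\beta$, the vector $s=H^\top y/n$ is an average of $n$ i.i.d. vectors with mean $\kappa$ and covariance
$$\Omega=A+\mathbb E_x[f^2hh^\top]-\kappa\kappa^\top.$$
Truncate $f^2$ at a large multiple of $\|\beta\|^2\log p$, and use $\|h\|^2=p$ on the tail. This gives $\|\Omega-A\|=O_{\mathrm P}(\tau\log p)=o_{\mathrm P}(1)$. Hence $\|s\|=O_{\mathrm P}(\sqrt{p/n})$ and
$$\kappa^\top s=\|\kappa\|^2+O_{\mathrm P}(\sqrt{\tau/n}).$$
The quadratic form $(s-\kappa)^\top A(s-\kappa)$ has conditional mean $\operatorname{Tr}(A\Omega)/n$. Separating pairs of equal and distinct observations shows that its conditional variance is $O_{\mathrm P}(p^2/n^3+p/n^2)$. Since $\|\kappa\|^2=o_{\mathrm P}(p/n)$ and $\operatorname{Tr}(A^2)/p\to4\vartheta/\pi^2$, we obtain
$$\nu\kappa^\top s/G\xrightarrow{\mathrm P}\rho\theta_2,\qquad\nu^2s^\top As/G\xrightarrow{\mathrm P}\rho^2\vartheta.\tag{A9}$$

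*Step 2: Residual updates.* Let $\bar h=H^\top\mathbf 1/n$ and $\tilde H=H-\mathbf 1\bar h^\top$. Let $D$ and $\mathcal L$ be the diagonal and the strictly lower triangular part of $\tilde H^\top\tilde H$. The residuals remain centered at every step, so
$$\hat f_\nu(x)=\bar y+\gamma^\top(h-\bar h),\qquad(D+\nu\mathcal L)\gamma=\nu\tilde H^\top y=n\nu(s-\bar y\bar h).$$

For independent positive semidefinite $p\times p$ matrices $Y_i$ of norm at most $R$, the matrix Chernoff inequality states that
$$\mathbb E\Big\|\sum_iY_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EY_i\Big\|+R\log p$$
(Tropp, 2015, Theorem 5.1.1). Applied to the rows of $H$, it gives $\|H\|^2=O_{\mathrm P}(p\log p)$.

A dyadic decomposition writes $\mathcal L$ as a sum of $\lceil\log_2p\rceil$ matrices. Each consists of blocks of $\tilde H^\top\tilde H$ with disjoint rows and disjoint columns. Thus $\nu\|\mathcal L\|/n=O_{\mathrm P}(\tau\log^2p)$.

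Moreover, $\|D/n-\mathbb I\|=\|\bar h\|_\infty^2=O_{\mathrm P}(\log p/n)$, $\|\bar h\|=O_{\mathrm P}(\sqrt{p/n})$, and $\bar y=O_{\mathrm P}(n^{-1/2})$. As $n^{-1/2}=o(\tau)$, it follows that
$$\|\gamma-\nu s\|=O_{\mathrm P}(\sqrt G\,\tau\log^2p).\tag{A10}$$

Replacing $\nu s$ by $\gamma$ changes the first ratio in (A9) by $O_{\mathrm P}(\sqrt{p\tau/n}\,\log^2p)$ and the second by $O_{\mathrm P}(\tau\log^2p)$. Both errors vanish. Therefore
$$\Gamma(\hat f_\nu)/G=(2\kappa^\top\gamma-\gamma^\top A\gamma)/G\xrightarrow{\mathrm P}2\rho\theta_2-\rho^2\vartheta.$$

*Step 3: The intercept.* We have
$$\mathbb E_x\hat f_\nu=\bar y-\nu s^\top\bar h-(\gamma-\nu s)^\top\bar h.$$
The last term is $o_{\mathrm P}(\sqrt G)$ by (A10). Given $X$, the middle term has mean zero and variance at most
$$\nu^2n^{-2}\,\|\mathbb I+\tau XX^\top/p\|\,\|H\|^2\|\bar h\|^2=O_{\mathrm P}(\tau^2\log p/n).$$
Since $nG\to\infty$, we conclude that $(\mathbb E_x\hat f_\nu)^2=o_{\mathrm P}(G)$. Apply (1). ∎

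## B Technical Lemmas and Their Proofs

The first bound below is the standard Gaussian level-one inequality. The second is the analogue of the O'Donnell–Servedio inequality.

**Lemma 1.** *Let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq c\mathbb I$. Let $\mathcal P$ be a tree partition with at most $M$ leaves, and put $\mu=\mathbb E(x\mid\mathcal P)$. Then, for every $b$,*
$$\mathbb E\|\mu\|^2\le2\|\Sigma\|\log M,\qquad\mathbb E(b^\top\mu)^2\le2c^{-1}\|\Sigma b\|_\infty^2\log M.$$

*Proof.* On a leaf $R$ with mean $\mu_R$, Jensen's inequality gives
$$e^{t^\top\mu_R}\le e^{\|\Sigma\|\|t\|^2/2}/\mathrm P(R).$$
Taking $t=\mu_R/\|\Sigma\|$ yields $\|\mu_R\|^2\le2\|\Sigma\|\log(1/\mathrm P(R))$. The entropy of the partition is at most $\log M$, which proves the first bound.

For the second, suppose first that $\Sigma=\mathbb I$, and perform the splits one at a time. The successive conditional means form a martingale. Coordinates are independent within a box, so a split on coordinate $j$ changes only the $j$th conditional mean. By orthogonality of the increments, $\mathbb E\mu\mu^\top$ is diagonal. Its trace is at most $2\log M$, so $\mathbb E(b^\top\mu)^2\le2\|b\|_\infty^2\log M$.

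In general, write $x=\sqrt c\,g+w$ with independent $g\sim\mathcal N(0,\mathbb I)$ and $w\sim\mathcal N(0,\Sigma-c\mathbb I)$. Since $\mathbb E(g\mid x)=\sqrt c\,\Sigma^{-1}x$, we have $b^\top\mu=c^{-1/2}\mathbb E\{(\Sigma b)^\top g\mid\mathcal P\}$. By Jensen's inequality,
$$\mathbb E(b^\top\mu)^2\le c^{-1}\,\mathbb E\big[\mathbb E\{(\Sigma b)^\top g\mid\mathcal P,w\}^2\big].$$
Given $w$, the partition $\mathcal P$ is a tree partition for $g$. The isotropic case applies. ∎

**Lemma 2.** *Under Assumptions 1–3, w.o.p.,*
$$\|\tilde\beta\|_\infty\lesssim\frac\tau p\sqrt{n\log p},\qquad\|\Sigma_2\tilde\beta\|_\infty\lesssim\frac\tau p\sqrt{n_*\log p},\qquad\max_jV_j\le(1+o(1))\frac\tau p.$$
*Consequently, $\mathbb E\|\Sigma_2\tilde\beta\|_\infty^2\lesssim(\tau/p)^2n_*\log p$ and $\mathbb E\max_jV_j\le(1+o(1))\tau/p$.*

*Proof.* Let $U=\Sigma_\varepsilon^{-1/2}X$ and $z=\Sigma_\varepsilon^{-1/2}\varepsilon$. Put
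$$v_j=a^2\|U_j\|^2,\qquad h_j=aU_j^\top z+v_j\zeta_j.$$
Given $(X,y,\beta_{-j})$, the law of $\zeta_j$ is its prior tilted by $\exp(h_jt-v_jt^2/2)$. Let $\psi(h,v)$ be the mean of the tilted law. Then $\tilde\beta_j=a\psi(h_j,v_j)$ and $V_j=a^2\partial_h\psi(h_j,v_j)$.

The law $F$ has exponential moments. For $i=0,1,2$, $v\ge0$, and small $|h|+v$, the integral $\int t^ie^{ht-vt^2/2}F(dt)$ therefore differs from its value at zero by $O(|h|+v)$. It follows that
$$|\psi(h,v)|+|\partial_h\psi(h,v)-q|\lesssim q(|h|+v).\tag{B1}$$

W.o.p., $\|U\|^2\lesssim p$, $\max_j\|U_j\|^2\lesssim n$, and $\|Us\|^2\lesssim n$ for every column $s$ of $\Sigma_2$. Condition on such an $X$. Then $v_j\lesssim\delta^2$. Moreover, $\max_j|h_j|\le\eta$ w.o.p., where $\eta$ is a large multiple of $\delta\sqrt{\log p}$. As $a^2q=\tau/p$ and $\eta\to0$, (B1) proves the first and third bounds.

For the second, let $\psi_j$ equal $\psi(\cdot,v_j)$ on $[-\eta,\eta]$, and extend it along its tangent lines. Then $|\psi_j'-q|\lesssim q\eta$ everywhere. Fix a column $s$ of $\Sigma_2$, and set $Y=\sum_js_j\psi_j(h_j)$. W.o.p., $s^\top\tilde\beta=aY$. We bound three components of $Y$.

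First,
$$\|\nabla_zY\|\le aq\|Us\|+a\|U\|\|s\|\max_j|\psi_j'-q|\lesssim aq(\sqrt n+\eta\sqrt p)\lesssim aq\sqrt{n_*}.$$
Gaussian concentration gives $|Y-\mathbb E_zY|\lesssim aq\sqrt{n_*\log p}$ w.o.p.

Second, $\mathbb E_zY$ is a sum of functions of the separate $\zeta_j$, with Lipschitz constants $O(q\delta^2|s_j|)$. Bernstein's inequality bounds its deviation from $\mathbb E(Y\mid X)$ by $O(q\delta^2\log p)=o(aq\sqrt n)$ w.o.p.

Third, $\mathbb E\{\psi(h_j,v_j)\mid X\}=\mathbb E\zeta_j=0$, and $\psi_j(h_j)=\psi(h_j,v_j)$ w.o.p. Both variables have bounded conditional second moments, so $\mathbb E(Y\mid X)$ is negligible.

A union bound over the columns proves the second bound. The moment bounds follow by discarding exceptional events, since conditional Jensen's inequality controls the moments of $\tilde\beta_j$ and $V_j$. ∎

**Lemma 3.** *Let $u\in\mathbb R^p$ depend only on $(X,y)$ and independent randomization, with $\mathbb E(\|u\|^2\mid X,y)$ bounded. Then*
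$$\{\mathbb E(u^\top\beta)^2\}^{1/2}\le\{\mathbb E(u^\top\tilde\beta)^2\}^{1/2}+\Big\{\mathbb E\sum_ju_j^2V_j\Big\}^{1/2}.$$

*Proof.* Conditioning on $(X,y,\beta_{-j})$ and the randomization gives
$$\mathbb E[u_j(\beta_j-\tilde\beta_j)\,u^\top\beta]=\mathbb E[u_j^2V_j].$$
Summing over $j$, we obtain
$$\mathbb E(u^\top\beta)^2=\mathbb E[(u^\top\tilde\beta)(u^\top\beta)]+\mathbb E\sum_ju_j^2V_j.$$
Apply Cauchy–Schwarz and solve the resulting quadratic inequality. ∎

**Lemma 4.** *In the setting of Theorem 3, fix a subsample of size $n'$. W.o.p., every box $R$ defined by at most $d$ one-sided constraints and containing $N\ge1$ subsample points satisfies*
$$\mathrm P_x(R)\lesssim d(\log p)N/n',\qquad|\bar y_R|\lesssim d\sqrt{\log p/N}.$$

*Proof.* Round each threshold inward to the grid $\{\Phi^{-1}(i/n):0\le i\le n\}$. This removes probability at most $d/n$. There are at most $\{2p(n+1)\}^d$ rounded boxes. The binomial lower-tail bound and a union bound give $n'\mathrm P_x(R)\lesssim N+d\log p$, which proves the first claim.

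For the second, specify the points in $R$ by the variables, directions, and sample ranks of its constraints. There are again at most $\{2p(n+1)\}^d$ choices. For a choice with variable set $S$, the selected points depend only on $X_S$. Given $\beta$, the entries of $y-X_S\beta_S$ are i.i.d. normal, are independent of $X_S$, and have variance at most $1+\|\beta\|^2$. A union bound shows that their mean over the selected points is $O(\sqrt{d\log p/N})$. Finally,
$$\|X_S\beta_S\|_\infty\le d\|\beta\|_\infty\max_{i,j}|X_{ij}|\lesssim d\sqrt{\log p/n}.\qquad∎$$

**Lemma 5.** *In the proof of Theorem 3, step $t$ occurs and is stale with probability at most $2tm/p$.*

*Proof.* Condition on the data, the subsample, $x$, and any randomization of the cuts. Fix $s<t$. Since $\mathcal C_t$ is independent of $j_s$, we have $\mathrm P(j_t=j_s)\le m/p$. This suffices if $m=1$.

Let $m\ge2$. At step $s$, the criterion and the tie-breaking rule order all $p$ variables, and $j_s$ is the best member of $\mathcal C_s$. Let $K_s$ be the number of variables ranked below it. Given that step $s$ occurs,
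$$\mathrm P(K_s=i)=\binom i{m-1}\Big/\binom pm,\qquad m-1\le i\le p-1.$$
The path is determined by its sequence of winning variables. Given this whole sequence, $\mathcal C_s\setminus\{j_s\}$ is a uniform $(m-1)$-subset of the $K_s$ lower-ranked variables. Therefore
$$\mathrm P(j_t\in\mathcal C_s\setminus\{j_s\})\le\binom pm^{-1}\sum_{i=m-1}^{p-1}\frac{m-1}i\binom i{m-1}=\binom pm^{-1}\binom{p-1}{m-1}=\frac mp.$$
Sum the two bounds over $s<t$. ∎
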